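# Inertial projection and contraction methods for pseudomonotone variational inequalities with complexity bounds that adapt to the circulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two self-adaptive inertial projection and contraction methods for a solvable variational inequality with an $L$-Lipschitz pseudomonotone mapping $A$ on a real Hilbert space. If $\|A\cdot\|$ is weakly sequentially lower semicontinuous on the feasible set, the first method converges weakly and the second strongly. These are the hypotheses on the problem, and the conclusions, of two theorems of Jolaoso, Sunthrayuth, Cholamjiak and Cho, which give no rate. We add complexity bounds in terms of two constants $b,\ell\in[0,L]$ that every Lipschitz mapping has: $b$ bounds its circulation and $\ell$ its lack of monotonicity. From distance $R$ to a solution, the first method reaches a small residual $\varepsilon$ after
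$$O\Big(\ell\sqrt{L(b+\ell)}\,\frac{R^2}{\varepsilon^2}+\sqrt{Lb}\,\frac R\varepsilon+\sqrt{\frac{LR}{\varepsilon}}\Big)$$
projections and evaluations of $A$, up to a squared logarithm. The methods have nested loops, allow inertial parameters close to $1$, and use none of $L,b,\ell,R$. For monotone mappings in infinite dimension and every $b$, the bound is optimal among deterministic methods up to that logarithmic factor.

**Keywords:** Variational inequality; Pseudomonotone mapping; Projection and contraction method; Inertial acceleration; Oracle complexity

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C60.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is $L$-Lipschitz continuous. We study the *variational inequality problem* (VIP)
$$\text{find } z\in C\ \text{ such that }\ \langle Az,y-z\rangle\ge0\quad\forall y\in C,\tag{1.1}$$
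whose solution set is denoted by $S$.

The *extragradient method* of Korpelevich [14] projects twice onto $C$ in each iteration. The *projection and contraction method* of He [11] and Sun [26] replaces the second projection by an explicit step. Dong et al. [9] added inertia to it, and Jolaoso et al. [12] proposed the following self-adaptive version.

**Algorithm A** [12, Algorithm 1]. Given $\lambda_1>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$, compute
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(u_n-\lambda_nAu_n),\\ d_n=u_n-y_n-\lambda_n(Au_n-Ay_n),\\ x_{n+1}=u_n-\gamma(1-\mu)\dfrac{\|u_n-y_n\|^2}{\|d_n\|^2}d_n,\qquad \lambda_{n+1}=\min\Big\{\dfrac{\mu\|u_n-y_n\|}{\|Au_n-Ay_n\|},\lambda_n\Big\}.\end{cases}$$

Under Conditions 1–4 of Section 3, they prove weak convergence when $\gamma\in(1,2)$ and $\{\theta_n\}$ is nondecreasing and stays below a threshold smaller than $1/3$ [12, Theorem 3.8]. A viscosity version with weights $\alpha_n$ converges strongly if $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$ [12, Theorem 3.9].

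Inertia is introduced for speed, but these theorems do not measure speed. In fact, with $\theta_n\le1/3$, Algorithm A needs of order $1/\varepsilon$ iterations even for linear equations on the real line (Proposition 4.1). The general theory of inertial iterations [17, 6] admits parameters near $1$ only with relaxation near $0$.

We call $y\in C$ an *$\varepsilon$-solution* if some $d\in Ay+N_C(y)$ has $\|d\|\le\varepsilon$, where $N_C$ is the normal cone. Let $R$ bound the initial distance to $S$, and put $\kappa=\varepsilon/R$. Up to logarithms, the following numbers of evaluations are known to suffice.

- For pseudomonotone $A$, the bound is $L^2/\kappa^2$ [7]. If $A+\ell I$ is monotone and the constants are known, the inexact proximal approach of [16] lowers the factor $L^2$ to $L\ell$.
- For monotone $A$, the bound is $L/\kappa$ [1, 8]. See [23, 22] for recent adaptive methods for this class.
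- For the gradient of a convex function, the bound is $\sqrt{L/\kappa}$ [20].

We ask whether one inertial method can converge on the whole class treated in [12] and accelerate when $A$ is close to the gradient of a convex function, using only values of $A$.

We answer this affirmatively. Closeness is measured by $\ell$ and by a *circulation constant* $b\le L$. For a $C^1$ mapping one may take $b=\frac12\sup_x\|A'(x)-A'(x)^*\|$. Theorems 3.7 and 3.8 keep the hypotheses on the problem and the conclusions of the two theorems of [12]. For small $\varepsilon$, Theorem 3.7 adds the bound
$$\frac{\ell\sqrt{L(b+\ell)}}{\kappa^2}+\frac{\sqrt{Lb}}{\kappa}+\sqrt{\frac L\kappa}\tag{1.2}$$
up to logarithms, and Theorem 3.8 gives a similar bound for harmonic weights.

Thus one algorithm, which is told none of the constants, recovers all the bounds listed above. It improves the leading term by a factor of order $\sqrt{L/(b+\ell)}$ in the pseudomonotone case, and $\sqrt{L/b}$ in the monotone case. Theorem 3.9 shows that (1.2) is optimal for $\ell=0$ and every $b$.

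Our algorithms differ from Algorithm A, as Proposition 4.1 shows they must: several inertial steps may precede each contraction step. We gain nothing in order when $b$ and $\ell$ are both comparable to $L$, and we do not claim that the first term of (1.2) is optimal.

Three earlier works are closest to ours.

- Azizian et al. [2] obtain acceleration, and lower bounds by polynomial approximation, from the location of the spectrum of the Jacobian. Their analysis is linear or local.
- Wang and Li [29] obtain the factor $\sqrt{Lb}$ for convex-concave saddle problems, where $b$ bounds the mixed derivative. They use the block structure and known constants.
- Chen, Lan and Ouyang [5] accelerate monotone problems with $A=\nabla\phi+B$ when the two parts can be evaluated separately.

Several ingredients are borrowed. The inertial step and the form of its energy are Nesterov's [19]. The relative error tests and the resulting updates are due to Solodov and Svaiter [24, 25]. Accelerated steps inside a proximal loop appear in [15], decreasing regularization in [20, 1], and the use of a failed accelerated run as a certificate in [4]. The resisting oracle follows Nemirovsky [18]. To our knowledge, the new points are the global acceleration under a circulation bound alone (Lemma 3.2), the adaptive bound (1.2), and the matching lower bound for $\ell=0$.

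Section 2 collects preliminaries. Section 3 contains the algorithms and the main theorems, and Section 4 gives examples.

## 2 Preliminaries

The mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. For continuous pseudomonotone $A$, Minty's lemma gives
$$S=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\},\tag{2.1}$$
so $S$ is closed and convex. Recall that $v=P_Cu$ if and only if $v\in C$ and $u-v\in N_C(v)$.

Define the integral of $A$ along the segment from $y$ to $x$ by
$$\Psi_A(x,y)=\int_0^1\langle A(y+t(x-y)),x-y\rangle\,dt=-\Psi_A(y,x).$$
We fix $\ell,b\in[0,L]$ such that, for all $x,y,z\in H$,
$$\langle Ax-Ay,x-y\rangle\ge-\ell\|x-y\|^2,\tag{2.2}$$
$$|\Psi_A(x,z)-\Psi_A(x,y)-\Psi_A(y,z)|\le b\|x-y\|\,\|y-z\|.\tag{2.3}$$
The left side of (2.3) is the absolute circulation of $A$ around a triangle. It does not change when a continuous gradient is added to $A$. Clearly $\ell=L$ is admissible, and the next lemma shows that $b=L$ is too. Hence (2.2) and (2.3) are not additional assumptions.

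**Lemma 2.1.** *Inequality (2.3) holds with $b=L$. If $A$ is $C^1$, it holds with $b=\frac12\sup_x\|A'(x)-A'(x)^*\|$.*

*Proof.* Put $h=x-y$, $k=z-y$ and
$$P(s,t)=\langle A(y+sh+tk),h\rangle,\qquad Q(s,t)=\langle A(y+sh+tk),k\rangle.$$
Green's formula holds for Lipschitz functions. So the left side of (2.3) equals $|\iint(Q_s-P_t)|$, taken over the triangle $s,t\ge0$, $s+t\le1$ of area $1/2$. Almost everywhere, $|Q_s|,|P_t|\le L\|h\|\|k\|$. In the $C^1$ case, $Q_s-P_t=\langle(A'-A'^*)h,k\rangle$. □

**Lemma 2.2.** *Let $G:H\to H$ be Lipschitz and strongly monotone with constant $m>0$. There is a unique $p\in C$ with $0\in Gp+N_C(p)$. If $v\in C$ and $e\in Gv+N_C(v)$, then $\langle e,v-p\rangle\ge m\|v-p\|^2$. If moreover $0<s\le2m$ and $\|e\|\le\frac s4\|w-p\|$ for some $w\in H$, then $\|e\|\le\frac s2\|v-w\|$.*

*Proof.* Existence and uniqueness are classical [13]. The first inequality is the strong monotonicity of $G+N_C$. It gives $\|v-p\|\le\|e\|/m\le\frac12\|w-p\|$, so $\|w-p\|\le2\|v-w\|$. □

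**Lemma 2.3** [21]. *Let $S\ne\emptyset$. If $\lim_k\|x_k-p\|$ exists for every $p\in S$ and all weak cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

**Lemma 2.4** [30]. *Let $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+t_k\zeta_k$, where $t_k\in(0,1)$, $\sum t_k=\infty$ and $\limsup_k\zeta_k\le0$. Then $a_k\to0$.*

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends at most on the relaxation parameter $\gamma$.

## 3 Main results

We work under the conditions of [12].

**Condition 1.** $C$ is a nonempty closed convex subset of $H$.

**Condition 2.** $A$ is $L$-Lipschitz continuous and pseudomonotone on $H$.

**Condition 3.** If $\{q_n\}\subset C$ and $q_n\rightharpoonup q$, then $\|Aq\|\le\liminf_n\|Aq_n\|$.

**Condition 4.** $S\neq\emptyset$.

**Remark 3.1.** Condition 3 is used only for the convergence of the iterates, not for the complexity bounds. The algorithms start from an arbitrary guess $L_0>0$, and we enlarge $L$ if necessary so that $L\ge L_0$. No enlargement is needed if $L_0$ is a nonzero difference quotient $\|Ax-Ay\|/\|x-y\|$.

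### 3.1 The inertial procedure

Both algorithms call the following procedure. It stores three numbers from one call to the next. Their initial values are $\hat L=L_0$ and $\hat\sigma=\hat\tau=0$.

---

**Procedure P** (the $k$-th call, with input $x\in H$).

**Step 0.** Put $\sigma=\max\{2^{-k}L_0,\hat\sigma\}$ and $\tau=\max\{\sigma,\hat\tau\}$. Replace $\hat L$ by $\max\{\hat L,\tau\}$. Set
$$\lambda=\frac1{12\hat L},\quad q=\sqrt{\frac{\lambda\tau}2},\quad\theta=\frac{1-q}{1+q},\quad \bar n=1+\Big\lceil\frac2q\ln\frac5{q^2}\Big\rceil,\quad\bar j=\Big\lceil\frac{6\tau}\sigma\ln\frac{12\tau}\sigma\Big\rceil,$$
and $j=1$, $w_1=x$.

**Step 1.** Let $Gu=Au+\sigma(u-x)+\tau(u-w_j)$. Set $n=1$ and $u_1=w_j$.

**Step 2.** Compute
$$v_n=P_C(u_n-\lambda Gu_n),\qquad d=Av_n+\frac{u_n-v_n}\lambda-Gu_n,\qquad g=d+\sigma(v_n-x).$$
Apply the first rule below whose condition holds.

- (a) If $\|Au_n-Av_n\|>\hat L\|u_n-v_n\|$, double $\hat L$ and go to Step 0.
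- (b) If $\|g\|\le\frac\sigma2\|v_n-x\|$, return $(v_n,d,\sigma)$.
- (c) If $\|g+\tau(v_n-w_j)\|\le\frac\tau2\|v_n-w_j\|$, go to Step 3.
- (d) If $n=\bar n$, set $\hat\tau=2\tau$ and go to Step 0.
- (e) Otherwise put $u_{n+1}=v_n+\theta(v_n-v_{n-1})$, where $v_0=v_1$. Increase $n$ by one and repeat Step 2.

**Step 3.** If $j=\bar j$, set $\hat\sigma=2\sigma$ and go to Step 0. Otherwise put $w_{j+1}=w_j-g/\tau$, increase $j$ by one and go to Step 1.

---

One execution of Step 2 is a *basic step*. Like an iteration of Algorithm A, it costs one projection and two evaluations of $A$. We always have $d\in Av_n+N_C(v_n)$. When $j=n=1$, the vector $\lambda d$ is the usual projection and contraction direction at $x$.

Each visit to Step 0 begins a *trial*. A trial either succeeds by rule (b), or ends in an *$L$-failure* (rule (a)), a *$\tau$-failure* (rule (d)) or a *$\sigma$-failure* (Step 3).

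The next lemma is the source of the acceleration. The mapping $G$ need not have a potential. We use its integral along segments issuing from the solution instead.

**Lemma 3.2.** *A trial with $\tau\ge4(b+\ell)$ does not end in a $\tau$-failure.*

*Proof.* Suppose that, for some $j$, the steps $n=1,\dots,\bar n$ are executed and rule (a) never applies. We show that the inequality in (c) holds at $n=\bar n$.

Put $\nu=\tau/2$. Then $q^2=\lambda\nu\le1/24$ and $b\le\nu/2$. The mapping $G$ is strongly monotone with constant $m=3\nu/2$, and $\Psi:=\Psi_G$ satisfies (2.3). Let $p$ be given by Lemma 2.2, and put $\varphi(y)=\Psi(y,p)$. For $y\in C$, monotonicity gives $\varphi(y)\ge\langle Gp,y-p\rangle\ge0$.

Consider one basic step, and write $u=u_n$, $v=v_n$ and $r=r_n:=(u_n-v_n)/\lambda$. Since (a) does not apply and $\sigma\le\tau\le\hat L$,
$$\|Gu-Gv\|\le3\hat L\|u-v\|=\tfrac14\|r\|.\tag{3.1}$$
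For $y\in C$, monotonicity, (3.1) and the projection inequality give
$$\begin{aligned}\Psi(v,u)&\le\langle Gv,v-u\rangle\le\langle Gu,v-u\rangle+\tfrac\lambda4\|r\|^2,\\ \Psi(y,u)&\ge\langle Gu,y-u\rangle+\tfrac m2\|y-u\|^2,\\ \langle Gu,v-y\rangle&\le\langle r,v-y\rangle=\langle r,u-y\rangle-\lambda\|r\|^2.\end{aligned}$$
Therefore
$$\Psi(v,u)-\Psi(y,u)\le\langle r,u-y\rangle-\tfrac{3\lambda}4\|r\|^2-\tfrac m2\|y-u\|^2.$$
By (2.3) and Young's inequality,
$$\varphi(v)-\Psi(v,u)-\varphi(u)\le b\lambda\|r\|\|u-p\|\le\tfrac\lambda8\|r\|^2+\tfrac{q^2\nu}2\|u-p\|^2.$$
Also $\varphi(y)\ge\Psi(y,u)+\varphi(u)-b\|y-u\|\|u-p\|$, and $\Psi(p,u)+\varphi(u)=0$. We obtain
$$\varphi(v)-\varphi(y)\le\langle r,u-y\rangle-\tfrac{5\lambda}8\|r\|^2+\tfrac{q^2\nu}2\|u-p\|^2+b\|y-u\|\|u-p\|,\tag{3.2}$$
$$\varphi(v)\le\langle r,u-p\rangle-\tfrac{5\lambda}8\|r\|^2+\tfrac{q^2\nu-m}2\|u-p\|^2.\tag{3.3}$$

Define
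$$\xi_n=v_{n-1}+\frac{v_n-v_{n-1}}q,\qquad E_n=\varphi(v_n)+\frac\nu2\|\xi_n-p\|^2\ge0,\qquad D=\|w_j-p\|.$$
For $n=1$, (3.3) yields
$$\varphi(v_1)\le\langle r_1,w_j-p\rangle-\tfrac\lambda2\|r_1\|^2=\frac{D^2-\|v_1-p\|^2}{2\lambda}.$$
Since $\xi_1=v_1$ and $\nu\le1/\lambda$, it follows that $E_1\le D^2/(2\lambda)$.

Now write $u=u_{n+1}$ and $r=r_{n+1}$. The definition of $\theta$ gives
$$u-v_n=q(\xi_n-u),\qquad\xi_{n+1}=(1-q)\xi_n+qu-\frac\lambda qr.$$
Expanding the square and using $\lambda\nu=q^2$, we get
$$\begin{aligned}\tfrac\nu2\|\xi_{n+1}-p\|^2={}&\tfrac{\nu(1-q)}2\|\xi_n-p\|^2+\tfrac{q\nu}2\|u-p\|^2-\tfrac{\nu(1-q)}{2q}\|u-v_n\|^2\\&-\langle r,(1-q)(u-v_n)+q(u-p)\rangle+\tfrac\lambda2\|r\|^2.\end{aligned}$$
Add $1-q$ times (3.2), with $v=v_{n+1}$ and $y=v_n$, and $q$ times (3.3). The inner products cancel. Moreover,
$$b\|u-v_n\|\|u-p\|\le\tfrac\nu{2q}\|u-v_n\|^2+\tfrac{q\nu}8\|u-p\|^2.$$
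Since $q\le1/4$, we arrive at
$$E_{n+1}-(1-q)E_n\le-\tfrac\lambda8\|r\|^2+q\nu\Big(-\frac14+\frac18+\frac q2\Big)\|u-p\|^2\le-\tfrac\lambda8\|r\|^2.$$
Consequently, $\|r_{n+1}\|\le2\lambda^{-1}(1-q)^{n/2}D$.

At $n=\bar n$, the vector
$$e:=g+\tau(v_n-w_j)=Gv_n-Gu_n+r_n$$
belongs to $Gv_n+N_C(v_n)$. By (3.1) and the choice of $\bar n$,
$$\|e\|\le\tfrac54\|r_{\bar n}\|\le\frac{5\tau}{4q^2}\exp\Big(-\frac{q(\bar n-1)}2\Big)D\le\frac\tau4D.$$
Lemma 2.2 with $s=\tau$ gives the inequality in (c). □

**Lemma 3.3.** *A trial with $\sigma\ge2\ell$ does not end in a $\sigma$-failure.*

*Proof.* The mapping $F=A+\sigma(\cdot-x)$ is strongly monotone with constant $\sigma/2$. Let $p$ be given by Lemma 2.2 for $F$, and put $\rho=\sigma/\tau\le1$.

Suppose that Step 3 is reached for $j=1,\dots,\bar j$. Let $v^j,g^j$ be the values of $v_n,g$ at those moments, and put $w_{j+1}=w_j-g^j/\tau$ also for $j=\bar j$. Then $g^j\in Fv^j+N_C(v^j)$, and (c) says that $\|w_{j+1}-v^j\|\le\frac12\|w_j-v^j\|$. Hence
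$$\begin{aligned}\|w_{j+1}-p\|^2-\|w_j-p\|^2&=\|w_{j+1}-v^j\|^2-\|w_j-v^j\|^2-\tfrac2\tau\langle g^j,v^j-p\rangle\\&\le-\tfrac34\|w_j-v^j\|^2-\rho\|v^j-p\|^2.\end{aligned}$$
The Cauchy–Schwarz inequality gives
$$\|w_j-p\|^2\le(2+\rho^{-1})\big(\tfrac12\|w_j-v^j\|^2+\rho\|v^j-p\|^2\big),$$
and $2+\rho^{-1}\le3/\rho$. Thus
$$\|w_{j+1}-p\|^2+\tfrac14\|w_j-v^j\|^2\le(1-\rho/3)\|w_j-p\|^2.$$
It follows that
$$\|g^j\|\le\tfrac32\tau\|w_j-v^j\|\le3\tau\exp(-\rho j/6)\|x-p\|.$$
For $j=\bar j$, the right side is at most $\frac\sigma4\|x-p\|$. By Lemma 2.2 with $s=\sigma$, rule (b) would then have applied before rule (c). This is a contradiction. □

**Lemma 3.4.** *Let Procedure P be called successively at arbitrary points $x_1,x_2,\dots$.*

*(1) Every call terminates. Its output $(y_k,d_k,\sigma_k)$ satisfies $y_k\in C$, $\sigma_k\le4L$ and*
$$d_k\in Ay_k+N_C(y_k),\qquad\|d_k-\sigma_k(x_k-y_k)\|\le\tfrac{\sigma_k}2\|x_k-y_k\|.\tag{3.4}$$

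*(2) Suppose that $\|d_k\|>\varepsilon$ for $k<K$, that $\sum_{k<K}\|x_k-y_k\|^2\le D^2$, and that $0<\varepsilon\le L_0D$. Then the first $K$ calls use $\lesssim\mathcal B(\varepsilon/D)$ basic steps in total, where*
$$\mathcal B(\kappa):=\frac{\ell\sqrt{L(b+\ell)}}{\kappa^2}\ln^2\frac{2L}\ell+\frac{\sqrt{L(b+\ell+\kappa)}}\kappa\ln^2\frac{2L}\kappa.\tag{3.5}$$
*The first term is read as $0$ when $\ell=0$.*

*Proof.* (1) An $L$-failure requires $\hat L<L$. By Lemmas 3.2 and 3.3, a $\tau$-failure requires $\tau<4(b+\ell)$ and a $\sigma$-failure requires $\sigma<2\ell$. The stored numbers never decrease. So between two failures of the same type, the corresponding quantity $\hat L$, $\tau$ or $\sigma$ at least doubles. Hence only finitely many failures occur, and at all times
$$\hat\sigma\le4\ell,\qquad\hat\tau\le8(b+\ell),\qquad\sigma\le4L,\qquad\hat L\le16L.\tag{3.6}$$
Each trial has at most $\bar j\bar n$ basic steps, so every call terminates. Rule (b) gives (3.4).

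(2) Put $\kappa=\varepsilon/D$. For $k<K$, (3.4) gives
$$\varepsilon<\tfrac32\sigma_k\|x_k-y_k\|,\tag{3.7}$$
so $\sigma_k>2\kappa/3$. Every trial of call $k+1$ has $\sigma\ge\sigma_k/2$, and every trial of the first call has $\sigma\ge L_0/2$. Thus $\sigma\ge\kappa/3$ in all trials under consideration.

The cost of a trial is at most
$$\bar j\bar n\lesssim\frac{\sqrt{\hat L\tau}}\sigma\ln^2\frac{32L}\sigma.\tag{3.8}$$
Let $h(s)=\sqrt{b+\ell+s}/s$. This function decreases and satisfies $h(2s)\le h(s)/\sqrt2$. By (3.6), $\sqrt\tau/\sigma\lesssim h(\sigma)$. Denote the second term of (3.5) by $U=\sqrt L\,h(\kappa)\ln^2(2L/\kappa)$. Each of the following groups of trials costs $\lesssim U$ in total, by summing a geometric series in (3.8):

- the $L$-failures, along which $\hat L$ at least doubles and stays below $L$;
- the $\tau$-failures, along which $\tau$ at least doubles and stays below $4(b+\ell)$;
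- the $\sigma$-failures, along which $\sigma\ge\kappa/3$ at least doubles;
- the successful trials with $\sigma=2^{-k}L_0\ge\kappa/3$.

The successful trial of call $K$ also costs $\lesssim U$.

There remain the successful trials with $k<K$ and $\sigma_k=\hat\sigma\le4\ell$. In these, $\tau\le8(b+\ell)$. By (3.7) and (3.8), such a trial costs
$$\lesssim\sqrt{L(b+\ell)}\;\sigma_k\ln^2\frac{32L}{\sigma_k}\cdot\frac{\|x_k-y_k\|^2}{\varepsilon^2}.$$
The function $s\mapsto s\ln^2(32L/s)$ increases on $(0,4L]$, so we may replace $\sigma_k$ by $4\ell$. Summing over $k$ gives a constant multiple of the first term of (3.5). □

### 3.2 The weak convergence

---

**Algorithm 1.**

**Initialization:** Choose $x_1\in H$, $L_0>0$ and $\gamma\in(0,2)$.

**Step 1.** Call Procedure P at $x_k$ to obtain $(y_k,d_k,\sigma_k)$.

**Step 2.** Compute
$$z_k=x_k-\gamma\eta_kd_k,\qquad\eta_k=\frac{\langle x_k-y_k,d_k\rangle}{\|d_k\|^2},\tag{3.9}$$
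with $\eta_k=0$ if $d_k=0$. Put $x_{k+1}=z_k$, increase $k$ by one and return to Step 1.

---

Write $c_\gamma=\frac34\gamma(2-\gamma)$.

**Lemma 3.5.** *Let Conditions 1, 2 and 4 hold. If (3.4) and (3.9) hold and $p\in S$, then*
$$\|z_k-p\|^2\le\|x_k-p\|^2-c_\gamma\|x_k-y_k\|^2,$$
$$\|z_k-x_k\|\le2\|x_k-y_k\|,\qquad\|d_k\|\le6L\|x_k-y_k\|.$$

*Proof.* If $d_k=0$, then (3.4) gives $x_k=y_k$ and there is nothing to prove. Otherwise, squaring (3.4) gives
$$2\sigma_k\langle d_k,x_k-y_k\rangle\ge\|d_k\|^2+\tfrac34\sigma_k^2\|x_k-y_k\|^2\ge\sqrt3\,\sigma_k\|d_k\|\|x_k-y_k\|.$$
Thus $\frac{\sqrt3}2\|x_k-y_k\|\le\eta_k\|d_k\|\le\|x_k-y_k\|$, which proves the second inequality.

By (2.1) and (3.4), $\langle d_k,y_k-p\rangle\ge0$. Hence $\langle d_k,x_k-p\rangle\ge\eta_k\|d_k\|^2$ and
$$\|z_k-p\|^2\le\|x_k-p\|^2-\gamma(2-\gamma)\eta_k^2\|d_k\|^2.$$
This proves the first inequality. The third follows from (3.4) and $\sigma_k\le4L$. □

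The next argument is standard (see [27]). We include it in the form that we need.

**Lemma 3.6.** *Let Conditions 1–3 hold. If $y_k\in C$, $d_k\in Ay_k+N_C(y_k)$, $d_k\to0$ and $y_k\rightharpoonup v$, then $v\in S$.*

*Proof.* Clearly $v\in C$, and we may assume $Av\ne0$. By Condition 3, $\|Ay_k\|$ is eventually bounded away from $0$.

Fix $y\in C$. Since $\langle Ay_k,y_k-y\rangle\le\langle d_k,y_k-y\rangle$, the numbers $\delta_k=\max\{\langle Ay_k,y_k-y\rangle,0\}$ tend to $0$. The points $y^k=y+\delta_kAy_k/\|Ay_k\|^2$ converge strongly to $y$ and satisfy $\langle Ay_k,y^k-y_k\rangle\ge0$. By pseudomonotonicity, $\langle Ay^k,y^k-y_k\rangle\ge0$. In the limit, $\langle Ay,y-v\rangle\ge0$, so (2.1) applies. □

**Theorem 3.7.** *Let Conditions 1, 2 and 4 hold, and consider Algorithm 1.*

*(1) If Condition 3 also holds, then $\{x_k\}$ and $\{y_k\}$ converge weakly to the same point of $S$.*

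*(2) If $R\ge\operatorname{dist}(x_1,S)$ and $0<\varepsilon\le L_0R$, then the algorithm produces $y_k$ with $\|d_k\|\le\varepsilon$ after $\lesssim\mathcal B(\varepsilon/R)$ basic steps. This number is always $\lesssim L^2R^2/\varepsilon^2$. If $A$ is monotone, it is*
$$\lesssim\Big(\frac{\sqrt{Lb}\,R}\varepsilon+\sqrt{\frac{LR}\varepsilon}\Big)\ln^2\frac{2LR}\varepsilon.\tag{3.10}$$

*Proof.* By Lemma 3.5, $\|x_k-p\|$ is nonincreasing for every $p\in S$, and
$$\sum_k\|x_k-y_k\|^2\le\operatorname{dist}(x_1,S)^2/c_\gamma.$$
In particular, $x_k-y_k\to0$ and $d_k\to0$. Lemmas 3.6 and 2.3 now give (1).

For (2), let $K$ be the first index with $\|d_K\|\le\varepsilon$, and apply Lemma 3.4 with $D=R/\sqrt{c_\gamma}\ge R$. A fixed factor in the argument of $\mathcal B$ changes its value by at most a constant factor. Since $b,\ell,\kappa\le L$ and $t\ln^2(2/t)$ is bounded on $(0,1]$, we have $\mathcal B(\kappa)\lesssim L^2/\kappa^2$. For monotone $A$, take $\ell=0$. □

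The simplified form (1.2) follows from $\sqrt{L\ell}/\kappa\le\sqrt{L/\kappa}+\ell\sqrt{L\ell}/\kappa^2$.

### 3.3 The strong convergence

Let $f:H\to H$ be a contraction with constant $\alpha\in[0,1)$. Let $\{\alpha_k\}\subset(0,1)$ satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

---

**Algorithm 2.** Proceed as in Algorithm 1, but in Step 2 put
$$x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)z_k.$$

---

No condition ties the inertial terms to $\alpha_k$.

**Theorem 3.8.** *Let Conditions 1, 2 and 4 hold, let $z$ be the unique fixed point of $P_Sf$, and consider Algorithm 2.*

*(1) If Condition 3 also holds, then $x_k\to z$ strongly.*

*(2) Let $\alpha_k=1/(k+1)$, $R\ge\max\{\|x_1-z\|,\|f(z)-z\|/(1-\alpha)\}$ and $0<\varepsilon\le L_0R$. Then the algorithm produces $y_k$ with $\|d_k\|\le\varepsilon$ after $\lesssim\mathcal B(\varepsilon/R')$ basic steps, where $R'=R\sqrt{1+\ln(LR/\varepsilon)}$.*

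*Proof.* Take $R$ as in (2). If $\|x_k-z\|\le R$, then $\|z_k-z\|\le R$ by Lemma 3.5, and $\|f(x_k)-z\|\le\alpha R+(1-\alpha)R=R$. By induction, these bounds hold for all $k$. Put $a_k=\|x_k-z\|^2$.

(1) Use the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ with $v=\alpha_k(f(z)-z)$. Together with convexity and Lemma 3.5, it gives
$$a_{k+1}\le(1-(1-\alpha)\alpha_k)a_k+\alpha_k\zeta_k,$$
where
$$\zeta_k=2\langle f(z)-z,x_{k+1}-z\rangle-\frac{c_\gamma(1-\alpha_k)}{\alpha_k}\|x_k-y_k\|^2.$$

Suppose that $\zeta_k\ge\delta>0$ along a subsequence. The inner products are bounded, so $x_k-y_k\to0$ along it. By Lemma 3.5, also $d_k\to0$ and $x_{k+1}-x_k\to0$ there. Pass to a further subsequence on which $x_k\rightharpoonup v$. Lemma 3.6 gives $v\in S$, and hence $\delta\le2\langle f(z)-z,v-z\rangle\le0$. This contradiction shows that $\limsup_k\zeta_k\le0$. By Lemma 2.4, $a_k\to0$.

(2) Convexity and Lemma 3.5 give $a_{k+1}\le a_k+\alpha_kR^2-\frac{c_\gamma}2\|x_k-y_k\|^2$. Therefore
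$$\sum_{k<K}\|x_k-y_k\|^2\le\frac{2R^2}{c_\gamma}(1+\ln K).\tag{3.11}$$
If $\|d_k\|>\varepsilon$ for all $k<K$, then Lemma 3.5 and (3.11) yield
$$K-1\lesssim(LR/\varepsilon)^2(1+\ln K).$$
Since $1+\ln K\le2\sqrt K$, we get $K\lesssim(LR/\varepsilon)^4$. So a first index $K$ with $\|d_K\|\le\varepsilon$ exists, and for it the sum in (3.11) is $\lesssim R'^2$. Lemma 3.4 completes the proof. □

### 3.4 The optimality for monotone mappings

Let $C=H$. A *deterministic method* chooses each evaluation point, and finally its output, as a function of the values of $A$ seen so far. It may know $L$, $b$ and $R$.

**Theorem 3.9.** *Let $H$ be infinite-dimensional, $L,R>0$, $0\le b\le L$ and $n\ge1$. For every deterministic method using fewer than $n$ evaluations, there is an affine, monotone, $L$-Lipschitz mapping $A$ that satisfies (2.3) and has a zero of norm $R$, such that the output $y$ satisfies*
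$$\|Ay\|\ge R\Delta,\qquad\Delta:=\frac1{20}\Big(\frac{\sqrt{Lb}}n+\frac L{n^2}\Big).$$

Such mappings satisfy Conditions 1–4. Hence (3.10) is optimal up to its logarithmic factor.

*Proof.* Put $\beta=b/2$ and $\Omega=[0,L]\cup\{\zeta\in\mathbb C:|\zeta-\beta|\le\beta\}$.

*Step 1: a polynomial inequality.* We claim that every complex polynomial $Q$ of degree at most $n$ satisfies
$$M:=\max_\Omega|Q|\ge\Delta|Q'(0)|.\tag{3.12}$$
Let $t=\sqrt{L\beta}/n$. If $t\le4L/n^2$, then $\Delta\le L/(2n^2)$. In this case (3.12) follows from Markov's inequality on $[0,L]$, which gives $|Q'(0)|\le2n^2M/L$.

Now let $t>4L/n^2$. Then $t<\beta/4$ and $\Delta\le t/11$. The Joukowski map
$$w(\zeta)=\frac{\zeta^2}{\zeta-\beta}=(\zeta-\beta)+\frac{\beta^2}{\zeta-\beta}+2\beta$$
sends $\mathbb C\setminus\Omega$ conformally onto $\mathbb C\setminus[0,L']$, where $L'=L^2/(L-\beta)\ge L$. Put $a=w(\zeta)/L'$ and
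$$\Phi(\zeta)=1-2a+2\sqrt{a(a-1)},$$
with the branch for which $|\Phi|>1$. The function $\Phi$ is holomorphic off $\Omega$ and has a simple pole at infinity. The maximum principle applied to $Q/\Phi^n$ gives $|Q|\le M|\Phi|^n$ off $\Omega$.

For $|\zeta|=t$ with $\zeta\notin\Omega$, we have $|a|\le4t^2/(3\beta L)=4/(3n^2)$ and
$$|\Phi|\le\big(\sqrt{|a|}+\sqrt{1+|a|}\big)^2\le\exp\big(2\sqrt{|a|}\big).$$
Thus $|Q|\le\exp(4/\sqrt3)M\le11M$ on the whole circle $|\zeta|=t$. Cauchy's estimate gives $|Q'(0)|\le11M/t$, which proves (3.12).

*Step 2: a model problem.* By (3.12) and the Hahn–Banach and Riesz theorems, there is a complex measure $\omega$ on $\Omega$ with $\|\omega\|\le1/\Delta$ such that $Q'(0)=\int Q\,d\omega$ whenever $\deg Q\le n$. Let $H_0$ be the complex space $L^2(|\omega|/\|\omega\|)$, regarded as a real Hilbert space. By the Cauchy–Schwarz inequality, $\|Q\|_{H_0}\ge\Delta|Q'(0)|$ for these polynomials.

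Let $B$ be multiplication by $\zeta$ on $H_0$. Then $B$ is monotone, $\|B\|\le L$ and $\frac12\|B-B^*\|\le b$. Let $p_0$ be the constant function $R$. Put $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}_{\mathbb R}\{\zeta,\dots,\zeta^j\}$.

For $v\in\mathcal K_{j-1}$, the element $B(v-p_0)$ lies in $\mathcal K_j$. It is represented by a polynomial of degree at most $j$ with derivative $-R$ at $0$. Hence
$$\|B(v-p_0)\|\ge R\Delta\qquad\forall v\in\mathcal K_{n-1}.\tag{3.13}$$

*Step 3: a resisting oracle.* We may assume that the method evaluates $A$ at $s_1,\dots,s_{n-1}$ and outputs $s_n$. We build a linear isometry $V:H_0\to H$ while it runs.

Suppose that $V$ is defined on $\mathcal K_{j-1}$ and the method chooses $s_j$. Let $v_j\in\mathcal K_{j-1}$ be such that $Vv_j$ is the projection of $s_j$ onto $V\mathcal K_{j-1}$.

- If $j<n$, extend $V$ isometrically to $\mathcal K_j$ so that $V(\mathcal K_j\ominus\mathcal K_{j-1})$ is orthogonal to $s_1,\dots,s_j$. Answer with $VB(v_j-p_0)$.
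- If $j=n$, extend $V$ isometrically to $H_0$ so that $V(\mathcal K_{n-1}^\perp)$ is orthogonal to $s_1,\dots,s_n$.

These extensions exist because $H_0$ is separable and $H$ is infinite-dimensional.

By construction, $V^*s_j=v_j$ for all $j\le n$. So the mapping $Ax=VB(V^*x-p_0)$ agrees with all the answers. It is monotone and $L$-Lipschitz, it satisfies (2.3) by Lemma 2.1, and it vanishes at $Vp_0$. Finally, (3.13) gives $\|As_n\|\ge R\Delta$. □

## 4 Examples and applications

### 4.1 Comparison with Algorithm A

**Proposition 4.1.** *Let $\lambda_1,R>0$, $\mu\in(0,1)$, $\gamma\in(0,2)$ and $\theta_n\in[0,1/3]$. Suppose that $0<a:=8\lambda_1\varepsilon/R\le\min\{\mu,1/2\}$. Take $C=H=\mathbb R$, $Ax=(8\varepsilon/R)x$ and $x_0=x_1=R$. Then no point $x_n$, $u_n$ or $y_n$ of Algorithm A with $1\le n\le R/(48\lambda_1\varepsilon)$ is an $\varepsilon$-solution.*

*Proof.* Since $a\le\mu$, the stepsize stays equal to $\lambda_1$. Hence $y_n=(1-a)u_n$ and $x_{n+1}=(1-c)u_n$, where $c=\gamma(1-\mu)a/(1-a)\le2a$.

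For $n\le1/(6a)$, we show by induction that
$$0\le x_{n-1}-x_n\le3aR,\qquad R\ge x_n\ge u_n\ge R(1-3an).$$
The first bounds for the indices up to $n$ imply the second for $n$. Then
$$x_n-x_{n+1}=\theta_n(x_{n-1}-x_n)+cu_n\in[0,3aR],$$
which continues the induction. Thus $x_n,u_n\ge R/2$ and $y_n\ge R/4$. At all these points, $A$ is at least $2\varepsilon$. □

On the same problems, Algorithm 1 with $L_0=1/\lambda_1$ needs only $\lesssim\sqrt T\ln^2(2T)$ basic steps, where $T=R/(\lambda_1\varepsilon)$. This is (3.10) with $b=0$.

**Example 4.2.** Let $\delta\in(0,1)$, and let $B$ be a monotone matrix with $\|B\|\le1$ and $\frac12\|B-B^T\|\le\delta$. Put
$$Ax=\psi(x)Bx,\qquad\psi(x)=1+\frac\delta{1+\|x\|^2}.$$
As a positive multiple of a monotone mapping, $A$ is pseudomonotone. Its derivative is $\psi B+Bx\,\nabla\psi^T$, and the second term has norm at most $\delta/2$. So we may take $L=3$, $\ell=\delta/2$ and $b=3\delta$.

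Let $S\ne\emptyset$, $L_0=1$ and $\varepsilon\le\delta R$. Theorem 3.7 gives the bound $\delta^{3/2}\ln^2(2/\delta)\,R^2/\varepsilon^2$, up to a constant. The corresponding factors from [7] and [16] are $1$ and $\delta$, up to logarithms.

In general, $A$ is neither monotone nor a gradient. For instance, let $Bx=(x_1,\delta x_3,-\delta x_2)$. Then $A'(0)$ is not symmetric, and $\langle A'(x)h,h\rangle=-\delta^2/2$ for $x=(0,1,0)$ and $h=(0,1,-1)$.

### 4.2 Application to the image restoration problem

The model considered in [12] is
$$\min_{x\in\mathbb R^N}\ \tfrac12\|Bx-c\|^2+\rho\|x\|_1,\qquad\rho>0,$$
where $B$ is a blurring matrix and $c$ is the observed image. Write $x=x^+-x^-$ with $x^\pm\ge0$, as in [10]. The problem becomes a solvable VIP on $C=\mathbb R^{2N}_+$ whose mapping is the gradient of a convex quadratic function. Thus $b=\ell=0$, and we may take $L=\max\{2\|B\|^2,L_0\}$.

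For $\varepsilon\le L_0R$, Algorithm 1 finds an $\varepsilon$-solution in $\lesssim\sqrt{LR/\varepsilon}\,\ln^2(2LR/\varepsilon)$ basic steps, without being told that the mapping is a gradient. This is the known accelerated order for convex minimization, up to logarithms. No $\tau$-failure or $\sigma$-failure occurs, so $\tau=2^{-k}L_0$ in the $k$-th call and the inertial parameter tends to $1$. The image experiments in [12] use $\theta_n=0.99$, which lies outside the range of their weak convergence theorem. Here inertia of that size comes with both a convergence proof and a rate.
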